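# A Dichotomy for Distributionally Robust Nash Games with a Common Quadratic Cost and Regular Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Distributionally Robust Nash Equilibria (DRNE) of games on boxes in which the players share one sample and one strongly convex quadratic cost with a random affine term. Only their ambiguity sets differ. Each set is generated by a fixed law-invariant coherent risk measure that is *regular*, meaning that rare events have vanishing worst-case probability. We classify all such families of sets. For the identity Hessian, convex minimization finds an equilibrium if the sets are scaled copies of one set about the empirical distribution. For every other family, approximate equilibria are PPAD-hard to compute and cannot be selected continuously in the data. For general Hessians, the same dichotomy holds with equal sets in place of scaled copies. In particular, any two distinct CVaR levels in $(0,1)$, or any two distinct positive Kullback–Leibler radii, give a hard problem. The hard games are strongly monotone for every fixed choice of distributions.

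## 1. INTRODUCTION

Agents who operate one system often agree on its cost and see the same data, but trust those data to different degrees. Distributionally robust games model this by giving each agent an ambiguity set. Given scenarios $\xi_1,\dots,\xi_m$, player $i\in\{1,\dots,n\}$ solves
$$
\min_{x_i\in K_i}\ c_i(x),\qquad c_i(x)\triangleq\max_{p_i\in P_i}\sum_{j=1}^m p_{ij}\,f(x,\xi_j).\tag{DRNE}
$$
Here $x=(x_1,\dots,x_n)$, $K_i=[-1,1]^{n_i}$, and $P_i$ is a convex set of probability vectors. We take the common cost
$$
f(x,\xi)=\tfrac12x^\top Qx+\xi^0+\langle\xi^1,x\rangle,\qquad Q=Q^\top\succeq I,\quad \xi=(\xi^0,\xi^1).\tag{1}
$$
A feasible $x$ is an *$\epsilon$-equilibrium* if no player $i$ can lower $c_i$ by more than $\epsilon$ by changing $x_i$.

Alizadeh, Farsi and Jalilzadeh [1] write DRNE as a Variational Inequality (VI). For games whose scenario costs satisfy a monotonicity condition, they state an $\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$ complexity for a descent-ascent method, GDA-DRNE. They test it on isotropic quadratic costs with a common Conditional Value-at-Risk (CVaR) level.

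The class (1) is a favorable one for such a guarantee. Once $p_1,\dots,p_n$ are fixed, the pseudogradient is $Qx$ plus a constant, so it is strongly monotone. If $Q=I$, each player then even has a dominant strategy. Any difficulty must therefore come from the ambiguity sets.

**Contributions.** We consider ambiguity sets generated by fixed, regular, law-invariant coherent risk measures (Section 3). We call them *proportional* if they arise by shrinking one set toward the empirical distribution by player-specific factors.

1. We classify the computation of approximate equilibria for (1) (Theorems 6 and 7). The entries hold for every family of the stated type.

   | Ambiguity sets | $Q=I$ | General $Q\succeq I$ |
   |---|---|---|
   | All equal | convex minimization | convex minimization |
   | Proportional, not all equal | convex minimization | PPAD-hard |
   | Not proportional | PPAD-hard | PPAD-hard |

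   Hardness holds for $\epsilon=1$, with the number of scenarios and the magnitude of the data linear in the dimension.
2. We prove a counterpart that needs no complexity assumption. In the convex cases, an exact equilibrium can be selected continuously in the sample. In the hard cases, even a $1$-equilibrium cannot (Theorem 9).
3. We show that the gap bound of [1] fails under its stated assumptions (Example 1). By the first item, changing the algorithm and asking for an $\epsilon$-equilibrium does not restore a polynomial running time, unless PPAD is tractable.

Section 2 examines the VI formulation, and Section 3 gives definitions and assumptions. Section 4 presents the construction and the main theorems. Section 5 applies them to standard ambiguity sets.

### 1.1. Related Works

Computing Nash equilibria is PPAD-complete for finite games [2, 3] and for concave games [13]. It remains so at constant accuracy for polymatrix games of bounded degree [16]. Monotone games are an important exception, since stochastic VI methods apply to them [7]. Games with a convex weighted potential [10] are another.

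**Monotonicity of robust games.** Robustness is known to interfere with monotonicity. Wang et al. [17] give a strongly monotone game whose CVaR version has infinitely many equilibria. Pantazis et al. [12] show that Wasserstein robust games can have nonmonotone pseudogradients. In [11], monotonicity is established for a common ambiguity set and a shared uncertain cost, together with sufficient conditions for heterogeneous sets. Our convex cases are elementary and are in the spirit of [10, 11]. The main contribution is the converse: within the regular class, every remaining family is hard.

**Complexity of robust games.** The closest hardness results are [5, 9]. Gangwani and Sinha [5] prove PPAD-completeness for finite games with CVaR, mean-deviation and mean-semideviation objectives. Their players have separate payoffs, so the model contains ordinary finite games. McMahan et al. [9] prove PPAD-hardness for robust zero-sum matrix games, where the reward uncertainty sets are part of the input. In our results the cost and the sample are shared, the risk measures are fixed in advance, and the condition for hardness is exact.

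Two ingredients of the proof are borrowed. Giving two players copies of the same variables is the imitation device of [8]. The representation of worst-case weights as a monotone function of the loss is standard for law-invariant risk measures [4]. We prove the stable finite-sample version that we need.

## 2. Variational Inequality Reformulation of DRNE

The formulation of [1] uses the variable $w=(x,p_1,\dots,p_n)$ in $Z=\prod_iK_i\times\prod_iP_i$. Its operator $F$ has $x_i$-block $\sum_jp_{ij}\nabla_{x_i}f(x,\xi_j)$ and $p_i$-block $[-f(x,\xi_j)]_{j=1}^m$. The $x$-components of the solutions of this VI are the equilibria.

**Gap Function.** Accuracy in [1] is measured by
$$\mathrm{Gap}(w)=\sup_{w'\in Z}\langle F(w'),w-w'\rangle .$$
Theorem 5 of [1] states that the expected gap of the averaged iterates is $\mathcal O(\log T/\sqrt T)$. Its proof infers monotonicity of $F$ from monotonicity in $x$. This inference is not valid, because the $p_i$-block also depends on the other players' decisions.

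**Example 1.** Take two players with scalar decisions and two scenarios with costs $\frac12\|x\|^2\pm x_2$. Let both ambiguity sets be the full simplex. The game is strongly monotone for all fixed distributions, and so is the robust game. Assumptions 1–3 of [1] hold.

Write $p_i=(\frac{1+s_i}2,\frac{1-s_i}2)$. In the coordinates $(x_1,x_2,s_1,s_2)\in[-1,1]^4$, the operator acts on feasible directions as $(x_1,\ x_2+s_2,\ -x_2,\ -x_2)$. For $w^\pm=\pm(0,\frac12,1,0)$ and every $w$,
$$
\mathrm{Gap}(w)\ge\tfrac12\langle F(w^+),w-w^+\rangle+\tfrac12\langle F(w^-),w-w^-\rangle=\tfrac14 .
$$

Thus no method can drive this gap to zero, although $x=0$ is an equilibrium. We therefore measure accuracy by $\epsilon$-equilibria, which always exist.

## 3. Preliminaries

**Notations.** Random variables are defined on $[0,1]$ with Lebesgue measure. A loss vector $\ell\in\mathbb R^m$ is identified with the step function equal to $\ell_j$ on the $j$th of $m$ equal intervals. The uniform probability vector is $u$. For a matrix $A$, $\|A\|_*$ is the largest $\ell_1$-norm of a row or a column.

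A complexity statement needs an ambiguity set for every sample size. We use sets whose worst-case expectation depends only on the empirical distribution of the losses.

**Definition 2.** An *ambiguity rule* is a law-invariant coherent risk measure $\rho:L^\infty\to\mathbb R$. That is, $\rho$ is monotone and sublinear, $\rho(X+c)=\rho(X)+c$ for constants $c$, and $\rho(X)$ depends only on the law of $X$. Its ambiguity set for $m$ scenarios is
$$
P^m(\rho)=\{p\in\mathbb R^m:\ \langle p,\ell\rangle\le\rho(\ell)\ \text{ for all }\ell\in\mathbb R^m\}.
$$

This is a compact, convex, permutation-invariant set of probability vectors. It contains $u$, and $\rho(\ell)=\max_{p\in P^m(\rho)}\langle p,\ell\rangle$. We call a maximizer a *worst case* for $\ell$. The rules $\rho_1,\dots,\rho_n$ are fixed and $P_i=P^m(\rho_i)$. The input consists of the dimensions $n_i$, the matrix $Q$ and the sample.

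**Assumption 3 (Regularity).** For every $i$, $\omega_i(\eta)\triangleq\rho_i(\mathbf 1_{[0,\eta]})\to0$ as $\eta\downarrow0$.

This holds for CVaR and for Kullback–Leibler and $\chi^2$ balls. It fails for the full simplex and for total variation balls. Let $D_i=\rho_i-\mathbb E$ be the deviation measure [15] of player $i$.

**Definition 4.** The rules are *proportional* if there are an index $i_0$ and numbers $\lambda_i\in[0,1]$ such that $D_i=\lambda_iD_{i_0}$ for all $i$. In that case $P_i=(1-\lambda_i)u+\lambda_iP_{i_0}$ for every $m$.

Our reductions start from an affine VI on a box. A point $y\in[-1,1]^d$ is *$\tau$-stationary for* $g\in\mathbb R^d$ if, for every $k$,
$$
g_k>\tau\ \Rightarrow\ y_k\le-1+\tau,\qquad\quad g_k<-\tau\ \Rightarrow\ y_k\ge1-\tau .
$$
A pair $(A,b)$ is *admissible* if $\|A\|_*\le3$ and $\|b\|_\infty\le3$. A *$\tau$-solution* of $(A,b)$ is a point $y$ that is $\tau$-stationary for $Ay+b$.

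**Lemma 5 (from Rubinstein [16]).** For some constant $\tau_0\in(0,1)$, finding a $\tau_0$-solution of an admissible rational pair is PPAD-hard.

The result of [16] is that, for some constant $\epsilon_0>0$, it is PPAD-hard to find an $\epsilon_0$-Nash equilibrium of a polymatrix game of degree three with two actions per player and payoffs in $[0,1]$. Let player $k$ choose action $+1$ with probability $(1+y_k)/2$. The payoff advantage of action $-1$ is then $(Ay+b)_k\in[-3,3]$ for an admissible pair. A $\tau$-solution has regret at most $3\tau/2$, which gives the lemma.

## 4. Proposed Construction

Algorithm 1 converts $(A,b)$ into a two-player game of the form (1). Player 1 controls $y\in[-1,1]^d$, player 2 controls $z\in[-1,1]^d$, and $x=(y,z)$.

Most scenarios have constant losses. They determine, approximately, the worst-case weight $\psi_i(t)/m$ that player $i$ gives to any further scenario with loss $t$. For an affine function $h$, we add losses $t\pm\kappa h(x)$, where $t$ runs over a fine grid in an interval. Player $i$ responds to these scenarios as to a penalty $\frac12h(x)^2$, weighted by the increment of $\psi_i$ over that interval.

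If the rules are not proportional, the constant losses can be chosen so that two intervals have different ratios of increments. We use one interval to tie $y$ to $z$. The other then lets the two players' optimality conditions add up to the prescribed affine field.

---

**Algorithm 1** Encoding an affine VI as a common-cost DRNE problem

**Input:** an admissible pair $(A,b)$ of dimension $d$.

**Constants** (independent of $d,A,b$): rationals $s,s'$ and $\kappa>0$; positive integers $W,S,N$; finite rational lists $T,T',\mathcal B$.

1. Set $U=sI-s'A$ and $r(x)=Ay+b+U(z-y)$.
2. For each $k\le d$ and $t\in T$, create the two losses $t\pm\kappa r_k(x)$.
3. *Version (a):* for each $k\le d$ and $t\in T'$, create the two losses $t\pm\kappa W(y_k-z_k)$, and set $Q=I$.
   *Version (b):* define $Q$ by $x^\top Qx=\|x\|^2+SW^2\|y-z\|^2$.
4. Append $d$ copies of $\mathcal B$ as constant losses. Call the resulting losses $\ell_1(x),\dots,\ell_m(x)$.

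**Output:** the scenario costs $f(x,\xi_j)=\frac12x^\top Qx+\dfrac{Sm}{2\kappa^2N}\,\ell_j(x)$.

---

### 4.1. Complexity Analysis

We begin with the tractable cases, which do not need regularity. All proofs appear in Appendix A.

**Theorem 6 (Convex cases).** Suppose that the rules are all equal, or that they are proportional and $Q$ is block diagonal with respect to the players. Then an $\epsilon$-equilibrium of (DRNE) with cost (1) is obtained by minimizing at most $n$ strongly convex functions over boxes to accuracy $\epsilon$. For fixed $Q$, the exact minimizers form an equilibrium that depends continuously on the sample.

If the rules can be evaluated on rational vectors to any precision in polynomial time, then an $\epsilon$-equilibrium can be computed in time polynomial in the input length and $\log(1/\epsilon)$.

**Theorem 7 (Hardness).** Fix rules $\rho_1,\dots,\rho_n$ that satisfy Assumption 3. Finding a $1$-equilibrium of (DRNE) with cost (1) is PPAD-hard in each of the following cases:

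(a) the rules are not proportional, and $Q=I$;

(b) the rules are not all equal, and $I\preceq Q\preceq C_0I$, where $C_0$ depends only on the rules.

In both cases, hardness holds for instances with $\mathcal O(d)$ scenarios and data of magnitude $\mathcal O(d)$, where $d$ is the number of variables.

**Remark 8.** On these instances, the diameters and the moment bounds in Assumptions 2 and 3 of [1] are polynomial in $d$. A method that finds $\epsilon$-equilibria in time polynomial in these quantities, the input length and $1/\epsilon$ would therefore solve every PPAD problem in polynomial time (randomized, if the method is).

The constants in Theorem 7 depend on the rules and are not explicit. The costs have magnitude $\mathcal O(d)$, so the theorem does not exclude efficient methods at constant *relative* accuracy.

The next result shows that the same boundary governs stability.

**Theorem 9 (No continuous selection).** Suppose Assumption 3 holds. In each case of Theorem 7 there is a game with one variable per player, a fixed $Q$, and a line segment of samples, such that no continuous map on the segment returns a $1$-equilibrium at every sample.

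With fixed initial point, stepsizes and mini-batches, the iterates and averages of GDA-DRNE are continuous in the sample. Hence, after any given number of steps, they fail to be $1$-equilibria somewhere on this segment.

## 5. Risk-Averse Examples

The rule $\mathrm{CVaR}_\alpha$ corresponds to the probability vectors with $p_j\le1/((1-\alpha)m)$ for all $j$. For divergence balls, let $\phi:[0,\infty)\to[0,\infty)$ be continuous and convex, with $\phi(1)=0$ and $\phi(v)/v\to\infty$ as $v\to\infty$. The ball $\{p:\frac1m\sum_j\phi(mp_j)\le\beta\}$ in the simplex is generated by the rule
$$
\rho(X)=\sup\{\mathbb E[qX]:\ q\ge0,\ \mathbb Eq=1,\ \mathbb E\phi(q)\le\beta\}.
$$
The Kullback–Leibler and $\chi^2$ divergences are of this type.

**Corollary 10.** The conclusions of Theorems 7 and 9 hold with $Q=I$ for two players who use any of the following:

(i) CVaR at distinct levels in $(0,1)$;

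(ii) balls of distinct positive radii for one such divergence $\phi$;

(iii) total variation balls $\{p:\frac12\|p-u\|_1\le\beta_i\}$ in the simplex, with distinct radii in $(0,1)$.

In contrast, the rules $(1-\lambda_i)\mathbb E+\lambda_i\mathrm{CVaR}_\alpha$ with a common $\alpha$ are proportional for all $\lambda_i\in[0,1]$. So are the mean-semideviation rules $\mathbb EX+\lambda_i\mathbb E(X-\mathbb EX)_+$. For $Q=I$, players can therefore put different weights on a common tail without losing tractability, whereas the levels $0.95$ and $0.96$ already give a hard problem.

Part (iii) shows that the construction also reaches some irregular rules. We do not classify irregular rules in general.

## Appendix A.

**Proof of Theorem 6.** If the rules are equal, all the $c_i$ are one strongly convex function. An $\epsilon$-minimizer of that function is an $\epsilon$-equilibrium.

In the proportional case, let $\ell(x)=[\xi_j^0+\langle\xi_j^1,x\rangle]_{j=1}^m$. Since $Q$ is block diagonal, $\frac12x^\top Qx+\mathbb E\ell(x)=\sum_le_l(x_l)$ for strongly convex quadratics $e_l$. Hence
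$$c_i(x)=\sum_le_l(x_l)+\lambda_iD_{i_0}(\ell(x)).$$
Fix each player with $\lambda_i=0$ at an $\epsilon$-minimizer of $e_i$. For the remaining players, consider the strongly convex function
$$
\Psi(x)=\sum_{i:\,\lambda_i>0}\frac{e_i(x_i)}{\lambda_i}+D_{i_0}(\ell(x)).
$$
When $x_i$ changes, the change in $c_i$ is $\lambda_i\le1$ times the change in $\Psi$. An $\epsilon$-minimizer of $\Psi$ thus completes an $\epsilon$-equilibrium.

Each exact minimizer is unique, and its objective is jointly continuous in the variables and the data on a fixed compact box. It is therefore continuous in the sample. The last claim follows from the ellipsoid method, which minimizes a convex function over a box in polynomial time given an approximate evaluation oracle [6]. $\square$

The hardness proof uses three facts about an ambiguity rule $\rho$. Write $\omega(\eta)=\rho(\mathbf 1_{[0,\eta]})$.

**(F1)** We have $|\rho(X)-\rho(Y)|\le\rho(|X-Y|)\le\|X-Y\|_\infty$. Also, for every $\delta>0$,
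$$\rho(|X-Y|)\le\delta+\|X-Y\|_\infty\,\omega\big(\mathbb P(|X-Y|>\delta)\big).$$
A regular rule is thus continuous along bounded sequences that converge in probability. It is determined by its values on finite loss vectors, and in particular $\rho\ge\mathbb E$. It is also determined by its values on strictly increasing continuous functions, since these approximate every bounded quantile function.

**(F2)** If $p$ is a worst case for $\ell$ and $\ell_j<\ell_l$, then $p_j\le p_l$. Otherwise, swapping the two weights would increase $\langle p,\ell\rangle$.

**(F3)** Let $\Omega_1,\dots,\Omega_m$ partition $[0,1]$ into sets of measure $1/m$. For $Y\in C[0,1]$, put $\bar Y_j=m\int_{\Omega_j}Y$. Then $\langle p,\bar Y\rangle\le\rho(Y)$ for every $p\in P^m(\rho)$.

To prove (F3), by uniform approximation it suffices to take a step function $Y\in\mathbb R^{mk}$. Repeating each entry of $\bar Y$ exactly $k$ times gives the image of $Y$ under a doubly stochastic matrix. Birkhoff's theorem, convexity and law invariance give $\rho(\bar Y)\le\rho(Y)$.

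The next lemma controls the weight of each individual scenario in samples close to a suitable law.

**Lemma 11 (Weight profile).** Let $X\in C[0,1]$ have an atomless law $\nu$ and range $[t_-,t_+]$. Suppose that the restriction of $\rho$ to $C[0,1]$ is Gâteaux differentiable at $X$. Then there is a nondecreasing function $\psi:(t_-,t_+)\to[0,\infty)$ with the following properties.

(i) Let $\ell^k\in[t_-,t_+]^{m_k}$ have empirical laws converging weakly to $\nu$, and let $p^k$ be a worst case for $\ell^k$. If $\ell^k_{j_k}\to t\in(t_-,t_+)$, then the sequence $m_kp^k_{j_k}$ is bounded and all its limit points lie in $[\psi(t-),\psi(t+)]$.

(ii) If $\rho$ is regular, then $\mathbb E\psi(X)=1$ and $\rho'(X)H=\mathbb E[\psi(X)H]$ for all $H\in C[0,1]$.

*Proof.* The distribution function $\Phi$ of $\nu$ is a continuous increasing bijection from $[t_-,t_+]$ to $[0,1]$. The function $V=\Phi(X)$ is continuous and uniformly distributed.

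Take sequences $\ell^k,p^k$ as in (i). Such sequences exist, and $m_k\to\infty$ because $\nu$ is atomless. By (F2), we can sort $\ell^k$ and $p^k$ in nondecreasing order simultaneously. View $\ell^k$ and $q^k=m_kp^k$ as step functions on $[0,1]$.

Weak convergence gives $\ell^k\to\Phi^{-1}$ on $(0,1)$. The convergence is uniform on $[0,1]$, because the $\ell^k$ are monotone with values in $[t_-,t_+]$ and the limit is continuous onto that interval. Hence $\ell^k(V)\to X$ uniformly.

Each $q^k$ is a nondecreasing probability density, so $q^k(v)\le1/(1-v)$. By Helly's theorem and weak compactness, we can pass to a subsequence along which $q^k\to q$ pointwise on $[0,1)$ and the measures with densities $q^k(V)$ converge weakly to a probability measure $\mu$.

By (F3), $\int Y\,d\mu\le\rho(Y)$ for every $Y\in C[0,1]$. Moreover,
$$\mathbb E[q^k(V)\ell^k(V)]=\rho(\ell^k)=\rho(\ell^k(V)),$$
so $\int X\,d\mu=\rho(X)$. Thus $\mu$ is a subgradient at $X$, and $\mu=\rho'(X)$.

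The densities $q^k(V)$ are uniformly bounded on compact subsets of $\{V<1\}$, so $\mu$ has density $q(V)$ on that set. Consequently $q$ is determined almost everywhere by $\rho$ and $X$. Its one-sided limits therefore do not depend on the sequences or the subsequence chosen. Set $\psi=q\circ\Phi$.

For (i), let $v_k$ be the midpoint of the cell occupied by scenario $j_k$ after sorting. Uniform convergence gives $v_k\to\Phi(t)$. If $0<v'<\Phi(t)<v''<1$, then eventually
$$q^k(v')\le m_kp^k_{j_k}\le q^k(v'')\le 1/(1-v'').$$
Pass to convergent subsequences, and then let $v'$ and $v''$ tend to $\Phi(t)$.

For (ii), the definition of $P^{m_k}(\rho)$ gives $\int_{1-\eta}^1q^k\le\omega(2\eta)$ for $\eta<\frac12$ and large $k$. Hence $\int_0^1q\ge1-\omega(2\eta)$. Regularity gives $\int_0^1 q=1$, so $\mu$ has no mass on $\{V=1\}$. $\square$

Now fix two rules $\rho_1,\rho_2$. Let $\mathcal G$ be the set of $X\in C[0,1]$ with atomless law at which both rules are Gâteaux differentiable.

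This set is dense. Mazur's theorem [14, Theorem 1.20] states that a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set. For each $k$, the functions whose law has no atom of mass at least $1/k$ form an open set. That set is dense, since it contains all piecewise linear functions without flat pieces. Baire's theorem now applies.

**Definition 12 (Increments).** Let $X\in\mathcal G$, and let $\psi_1,\psi_2$ be the profiles from Lemma 11. An interval $J=[t',t'']\subset(t_-,t_+)$ is *good* if $t'<t''$ and both profiles are continuous at both endpoints. Put $\Delta_i(J)=\psi_i(t'')-\psi_i(t')$ and $\Delta(J)=(\Delta_1(J),\Delta_2(J))$. We consider two conditions on $X$.

**(A)** There are good intervals $J,J'$ such that $\Delta(J)$ and $\Delta(J')$ are linearly independent and both entries of $\Delta(J')$ are positive.

**(B)** There is a good interval $J$ with $\Delta_1(J)\ne\Delta_2(J)$.

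**Lemma 13.** Let $\rho_1,\rho_2$ be regular. If $D_1,D_2$ are linearly independent, then some $X\in\mathcal G$ satisfies (A). If $\rho_1\ne\rho_2$, then some $X\in\mathcal G$ satisfies (B).

*Proof.* Let $X\in\mathcal G$, and suppose that $a\in\mathbb R^2$ is orthogonal to $\Delta(J)$ for every good $J$. Then $a_1\psi_1+a_2\psi_2$ is constant outside a countable set, which is $\nu$-null. By Lemma 11(ii), the constant is $a_1+a_2$. Positive homogeneity gives $D_i'(X)X=D_i(X)$. Therefore
$$
a_1D_1'(X)+a_2D_2'(X)=0,\qquad a_1D_1(X)+a_2D_2(X)=0.\tag{2}
$$
If (B) fails throughout $\mathcal G$, take $a=(1,-1)$. Then $D_1=D_2$ on $\mathcal G$, and hence everywhere by density and (F1). This proves the second claim.

For the first claim, suppose that at every $X\in\mathcal G$ the increments fail to span $\mathbb R^2$. Then (2) holds at each such $X$ for some $a\ne0$, so
$$
D_1(X)\,D_2'(X)H=D_2(X)\,D_1'(X)H\qquad(X\in\mathcal G,\ H\in C[0,1]).\tag{3}
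$$

We first show that $D_2(Y)>0$ for every strictly increasing continuous $Y$. Since $D_2\ne0$, (F1) shows that some $P^m(\rho_2)$ contains a nonuniform vector $p$, which we may take nondecreasing. Apply (F3) with consecutive intervals. The vector $\bar Y$ is strictly increasing, so $\rho_2(Y)\ge\langle p,\bar Y\rangle>\mathbb EY$.

Let $Y_0,Y_1$ be strictly increasing and continuous. Put $H=Y_1-Y_0$ and $\chi_i(v)=D_i(Y_0+vH)$. These functions are convex and Lipschitz, and $\chi_2>0$ on $[0,1]$. Fix a point $v$ where both are differentiable, and take $X^k\in\mathcal G$ converging to $Y_0+vH$. For $h>0$, convexity gives
$$
\frac{D_i(X^k)-D_i(X^k-hH)}h\le D_i'(X^k)H\le\frac{D_i(X^k+hH)-D_i(X^k)}h .
$$
Letting $k\to\infty$ and then $h\downarrow0$ shows that $D_i'(X^k)H\to\chi_i'(v)$.

By (3), $\chi_1\chi_2'=\chi_2\chi_1'$ almost everywhere, so $\chi_1/\chi_2$ is constant on $[0,1]$. Thus $D_1/D_2$ is constant on the strictly increasing continuous functions. By (F1), $D_1$ is a multiple of $D_2$, a contradiction.

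Hence some $X\in\mathcal G$ has two good intervals with independent increments. Let $J'$ be a good interval containing both. By monotonicity, both entries of $\Delta(J')$ are positive. At least one of the two increments is independent of $\Delta(J')$, which gives (A). $\square$

The following lemma shows that a grid of scenarios produces a linear response, however ties are resolved.

**Lemma 14 (Linear response).** Fix $X\in\mathcal G$ with law $\nu$, a finite family of good intervals, and numbers $R,\delta>0$. There are a rational $\kappa>0$, an integer $N$ and a number $\eta>0$ such that the following holds for every $J$ in the family and for $i=1,2$.

First, $J+[-\kappa R,\kappa R]\subset(t_-,t_+)$. Second, let $|v|\le R$, and let $\ell\in[t_-,t_+]^m$ have empirical law within Wasserstein-1 distance $\eta$ of $\nu$. Suppose that $\ell$ has entries $\ell_{t,\pm}=t\pm\kappa v$ for all $t\in J\cap N^{-1}\mathbb Z$. Then every worst case $p\in P^m(\rho_i)$ for $\ell$ satisfies
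$$
\Big|\frac m{2\kappa N}\sum_{t\in J\cap N^{-1}\mathbb Z}(p_{t,+}-p_{t,-})-\Delta_i(J)\,v\Big|\le\delta.\tag{4}
$$

*Proof.* For $J=[t',t'']$,
$$
\frac1{2\kappa}\int_J\big[\psi_i(t+\kappa v)-\psi_i(t-\kappa v)\big]dt
=\frac1{2\kappa}\int_{t''-\kappa v}^{t''+\kappa v}\psi_i-\frac1{2\kappa}\int_{t'-\kappa v}^{t'+\kappa v}\psi_i .\tag{5}
$$
By continuity at the endpoints, this tends to $\Delta_i(J)v$ as $\kappa\downarrow0$, uniformly for $|v|\le R$. Choose $\kappa$ so that the inclusion holds and the error is at most $\delta/3$.

Let $M$ bound the profiles on a neighborhood of the enlarged intervals. Replace the left side of (5) by its Riemann sum on $J\cap N^{-1}\mathbb Z$, using at each point any value between the one-sided limits of $\psi_i$. By monotonicity, the value changes by at most $2M/(\kappa N)$. Choose $N$ so that this is at most $\delta/3$.

Suppose that no $\eta$ works. Then there is a sequence of violations of (4), with $J$ and $i$ fixed, whose empirical laws converge to $\nu$. Pass to a subsequence along which $v$ converges. By Lemma 11(i), along a further subsequence each of the finitely many numbers $mp_{t,\pm}$ converges to a value between the one-sided limits of $\psi_i$ at the limiting loss. The left side of (4) then has a limit of at most $2\delta/3$, a contradiction. $\square$

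**Lemma 15 (Simulation).** Suppose that some $X\in\mathcal G$ satisfies (A) or (B), and let $\tau\in(0,1)$. The constants of Algorithm 1, in version (a) or (b) respectively, can be chosen so that the following holds for every $d$ and every admissible real pair $(A,b)$. If $(y,z)$ is a $1$-equilibrium of the output game, then $y$ is a $\tau$-solution of $(A,b)$.

*Proof.* Under (A), put $\sigma_i=\Delta_i(J')$. Under (B), put $\sigma_i=1$. In both cases the numbers $\theta_i=\Delta_i(J)/\sigma_i$ are distinct. Let $\sigma=\min(\sigma_1,\sigma_2)>0$. All constants below are independent of $d$, $A$ and $b$.

*Step 1: two affine fields that encode $(A,b)$.* Choose rationals $s$ and $s'$ close to $1/(\theta_2-\theta_1)$ and $\theta_1/(\theta_2-\theta_1)$, so that for every admissible $A$,
$$
\theta_1(A-U)+\theta_2U=I+E,\qquad\|E\|_*\le\tau/14 .
$$
Define
$$
G_1(x)=W^2(y-z)+\theta_1(A-U)^\top r(x),\qquad G_2(x)=W^2(z-y)+\theta_2U^\top r(x).
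$$
Then $G_1+G_2=(I+E)^\top r$.

Let the constant $C\ge1$ bound both $\|U\|_*$ and $\|\theta_1(A-U)^\top r(x)\|_\infty$ on the box. It does not depend on $W$. Put $\gamma=\tau/(2C+4)$, and choose $W$ with $W^2\gamma\ge C+1$.

Suppose that $y$ is $\gamma$-stationary for $G_1(x)$ and $z$ is $\gamma$-stationary for $G_2(x)$. We claim that $y$ is a $\tau$-solution.

If $y_k-z_k>\gamma$, then $G_{1,k}(x)>1>\gamma$. This forces $y_k\le-1+\gamma\le z_k+\gamma$, a contradiction. The opposite sign is symmetric, so $\|y-z\|_\infty\le\gamma$. It follows that $\|r(x)-(Ay+b)\|_\infty\le C\gamma$ and $\|r(x)\|_\infty\le7$. Therefore
$$
\|G_1(x)+G_2(x)-(Ay+b)\|_\infty\le C\gamma+\tau/2=\tau-2\gamma .
$$
If $(Ay+b)_k>\tau$, then $G_{1,k}(x)$ or $G_{2,k}(x)$ exceeds $\gamma$. So $y_k$ or $z_k$ is at most $-1+\gamma$, and in either case $y_k\le-1+2\gamma\le-1+\tau$. The case $(Ay+b)_k<-\tau$ is symmetric. This proves the claim.

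*Step 2: the scenarios realize these fields.* Let $\mathcal H$ be the list of affine functions $r_1,\dots,r_d$, each assigned the interval $J_h=J$. In version (a), add the functions $W(y_k-z_k)$, each assigned $J_h=J'$.

The row and column bounds on $A$ and $U$ give a constant $R$ such that $|h(x)|\le R$ on the box for all $h\in\mathcal H$, and $\sum_{h\in\mathcal H}|\partial h/\partial x_l|\le R$ for every scalar variable $x_l$. Let the constant $C'\ge1$ bound all partial derivatives of all components of $G_1$ and $G_2$ in absolute value. Set
$$
\gamma'=\frac\gamma{4C'},\qquad\delta=\frac{\sigma\gamma}{4R},\qquad S=\Big\lceil\frac4{\sigma\gamma\gamma'}\Big\rceil .
$$

Take $\kappa,N,\eta$ from Lemma 14, and put $T=J\cap N^{-1}\mathbb Z$. Put $T'=J'\cap N^{-1}\mathbb Z$ in version (a) and $T'=\emptyset$ in version (b). Let $\mathcal B$ be a rational list in $[t_-,t_+]$ whose empirical law is within Wasserstein-1 distance $\eta/2$ of $\nu$. By repeating it, we may assume that its length is at least $4(|T|+|T'|)(t_+-t_-)/\eta$.

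The scenarios created in lines 2 and 3 of Algorithm 1 then form a fraction at most $\eta/(2(t_+-t_-))$ of the sample. Hence, for every feasible $x$, the vector $\ell(x)$ lies in $[t_-,t_+]^m$ and its empirical law is within distance $\eta$ of $\nu$.

Let $p$ attain the maximum defining $c_i(x)$. Then $p$ is a worst case for $\ell(x)$. Put $g_i=\sum_jp_j\nabla_{x_i}f(x,\xi_j)$. We have
$$
g_i=(Qx)_i+S\sum_{h\in\mathcal H}\Big[\frac m{2\kappa N}\sum_t(p_{h,t,+}-p_{h,t,-})\Big]\nabla_{x_i}h .
$$
By Lemma 14, each bracket is within $\delta$ of $\Delta_i(J_h)h(x)$. In both versions,
$$
(Qx)_i+S\sum_{h\in\mathcal H}\Delta_i(J_h)\,h(x)\,\nabla_{x_i}h=x_i+S\sigma_iG_i(x).
$$
Consequently, for every feasible $x$ and every maximizer $p$,
$$
\Big\|\frac{g_i}{S\sigma_i}-G_i(x)\Big\|_\infty\le\frac1{S\sigma}+\frac{R\delta}\sigma\le\frac\gamma2 .\tag{6}
$$

*Step 3: a $1$-equilibrium is stationary.* Let $x$ be a $1$-equilibrium. Suppose that $G_{i,k}(x)>\gamma$ and $x_{i,k}>-1+\gamma$. Let $x'$ be obtained by decreasing this coordinate by $\gamma'$. Then $x'$ is feasible and $G_{i,k}(x')>3\gamma/4$.

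Take a maximizer $p$ for player $i$ at $x'$. By (6), the corresponding gradient at $x'$ satisfies $g_{i,k}>S\sigma\gamma/4$. Convexity gives
$$
c_i(x)\ge\sum_jp_jf(x,\xi_j)\ge c_i(x')+\gamma'g_{i,k}>c_i(x')+1,
$$
a contradiction. The other sign is symmetric. Thus $x_i$ is $\gamma$-stationary for $G_i(x)$ for $i=1,2$, and Step 1 applies. $\square$

**Proof of Theorem 7.** The deviations are nonnegative by (F1). If they were pairwise linearly dependent, they would all be multiples of the largest one with factors in $[0,1]$. So in case (a) two of them are linearly independent. In case (b) two rules differ.

Call the two players 1 and 2. Give every other player one variable that enters the cost only through $\frac12x_i^2$. Apply Lemma 13, and then Lemma 15 with $\tau=\tau_0$.

Algorithm 1 uses finitely many rational constants that depend only on the rules, so it runs in polynomial time. It creates $m=\mathcal O(d)$ scenarios with entries of magnitude $\mathcal O(d)$. In version (a), $Q=I$. In version (b), $I\preceq Q\preceq(1+2SW^2)I$. Every $1$-equilibrium yields a $\tau_0$-solution of $(A,b)$, and Lemma 5 completes the proof. $\square$

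**Proof of Theorem 9.** Use the same construction with $d=1$, $A=-1$, $b\in[-2,2]$ and $\tau=\frac14$. The matrix $Q$ is fixed and the sample is affine in $b$. A continuous selection of $1$-equilibria would give a continuous function $y(b)$ that is $\frac14$-stationary for $b-y(b)$.

Stationarity implies $y(-2)\ge\frac34$ and $y(2)\le-\frac34$. By the intermediate value theorem, there are $b_1<b_2$ with $y(b_1)=\frac12$ and $y(b_2)=-\frac12$. At both points, stationarity requires $|b-y(b)|\le\frac14$. Hence $b_1\ge\frac14$ and $b_2\le-\frac14$, which contradicts $b_1<b_2$. $\square$

**Proof of Corollary 10.** In case (i), $\omega_i(\eta)=\min\{1,\eta/(1-\alpha_i)\}$. In case (ii), Jensen's inequality gives, for $\eta\in(0,1)$,
$$
\omega_i(\eta)=\max\Big\{v\in[0,1]:\ \eta\,\phi\Big(\frac v\eta\Big)+(1-\eta)\,\phi\Big(\frac{1-v}{1-\eta}\Big)\le\beta_i\Big\}.
$$
This tends to zero with $\eta$, because $\phi$ is superlinear. It equals $1$ exactly when $\eta\phi(1/\eta)+(1-\eta)\phi(0)\le\beta_i$. The left side of this inequality is continuous in $\eta$, tends to infinity as $\eta\downarrow0$, and tends to zero as $\eta\uparrow1$.

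In both cases, therefore, the rules are regular, $\omega_1\ne\omega_2$, and $\omega_1(\eta)=\omega_2(\eta)=1$ for some $\eta<1$. At $\mathbf 1_{[0,\eta]}$ both deviations equal $1-\eta>0$. Proportionality would then force $D_1=D_2$, contradicting $\omega_1\ne\omega_2$. So Theorems 7(a) and 9 apply.

In case (iii), the rule is $\rho_i=\beta_i\operatorname{ess\,sup}+(1-\beta_i)\mathrm{CVaR}_{\beta_i}$. One worst case moves the lowest $\beta_i$ of the probability mass to a largest loss. For any $X\in\mathcal G$, Lemma 11(i) therefore shows that $\psi_i$ equals $0$ below the $\beta_i$-quantile of $X$ and $1$ above it.

The two quantiles differ. An interval $J$ around only the first and an interval $J'$ around both give $\Delta(J)=(1,0)$ and $\Delta(J')=(1,1)$, so (A) holds. Lemmas 11(i), 14 and 15 do not use regularity, so the proofs of Theorems 7(a) and 9 apply with this $X$. $\square$
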